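# A sharp gain threshold for the pairwise reconstruction of pulse-output Hawkes networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Connections in a pulse-output network are often inferred one pair at a time, on the grounds that indirect effects are negligible when synapses are weak. We determine how far this approach can go for stable nonlinear Hawkes networks with a common exponential kernel, a common operating point, and no delays or self-connections. Let all synapses be excitatory with strength $S\to0$, and let the total input gain of each node be at most $g$.

If $g<2/3$, then time-delayed correlation, time-delayed mutual information, Granger causality and transfer entropy each decide any given connection from a recording of length $O(S^{-2})$. This order is optimal. If $g\ge2/3$, every method that uses only the two pulse trains needs a length of order at least $S^{-4}$ in the worst case. A third-order statistic attains this order under a nondegeneracy condition, which linear networks satisfy. Recording all nodes restores the order $S^{-2}$ in networks of size $O(1/S)$, which include our examples. We also find the threshold for weights of bounded ratio and, under a curvature condition, for signed weights.

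## Introduction

The wiring of a neural network is much harder to observe than the pulses of its nodes. A common practice is to score each ordered pair of nodes from its two pulse trains and keep the pairs with high scores. Tian, Chen, Li, McLaughlin and Zhou [1] studied four such scores: the time-delayed correlation coefficient (TDCC), time-delayed mutual information (TDMI), Granger causality (GC) and transfer entropy (TE). They showed that these are equivalent to leading order for pulse signals, in analogy with the Gaussian case [2], and that they recover the wiring of simulated networks. Their explanation is that a synapse of strength $S$ changes a firing probability by $O(S)$, while a path through an intermediate node changes it by $O(S^2)$.

Two questions remain. First, how much total coupling can the four measures tolerate? A stable network can give each node of order $1/S$ inputs, so indirect effects can add up to order $S$ however weak the synapses are. Second, where these measures fail, can another pairwise measure succeed with a comparable amount of data? A formal account of when pairwise inference works was recently called for in [3].

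Several works bear on the first question. Correlation thresholding succeeds for all topologies in a weak-coupling limit [4], and lagged correlations recover certain random diffusion networks [5]. Sampling windows for pairwise mutual information are derived in [6]. For linear Hawkes networks with fixed in-degree and sufficiently weak coupling, the optimal recording time is logarithmic in the network size [7]. That work leaves the optimal dependence on the coupling open.

On the second question, it is classical that excitation and common input can have the same second-order statistics [8]. Jung and Lee [9] construct multivariate examples and use third-order cumulants to separate the two mechanisms. Their common input is a freely chosen external signal. Mossel and Sridhar [10] learn the dependency graph of sparse Hawkes networks in polylogarithmic time. As we recall it, their estimator compares the orders of two and three nearby pulses, and we claim no priority for that device.

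In this work, we answer both questions for networks with exponential kernels. Let $T_*$ be the shortest recording from which some pairwise method decides a given connection in every network of gain at most $g$. For stable networks with equal excitatory weights, we prove that

$$
T_*\asymp
\begin{cases}
S^{-2}, & g<2/3,\\
S^{-4}, & g\ge 2/3.
\end{cases}
$$

The upper bound in the second line needs a nondegeneracy condition on the rate function. Thus the four measures have the optimal order below $2/3$, and no pairwise measure extends that order to any larger gain. The lower bound comes from two explicit networks. In both, all common input is generated by nodes that obey the same gain bound as the recorded pair.

## Results

### Concepts of gain, pairwise test and minimal recording time

Consider $d$ nodes with pulse counts $N_i$ and potentials $v_i$. Node $i$ emits pulses with intensity $\lambda_i=\varphi(v_i)$, and

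$$
dv_i=-v_i\,dt+\sum_jW_{ij}\,d\tilde N_j,\qquad \tilde N_j(t)=N_j(t)-rt. \tag{1}
$$

This is a pulse-coupled leaky integrator, with a firing intensity in place of a threshold and reset. The constant bias in Eq. 1 puts all nodes at the operating point $v=0$.

We assume that $\varphi$ is smooth, that each of its derivatives is bounded, and that

$$
\inf\varphi>0,\qquad \varphi(0)=r,\qquad \varphi'(0)=1.
$$

Fix $\kappa\ge1$ and $g>0$. **Throughout, we assume the stability condition $gL<1$, where $L=\sup|\varphi'|$.**

The class $\mathcal W^\pm(g,S)$ consists of all matrices, of any size, such that

$$
W_{ii}=0,\qquad |W_{ij}|\in\{0\}\cup[S,\kappa S],\qquad \sum_j|W_{ij}|\le g .
$$

Its nonnegative members form the excitatory class $\mathcal W(g,S)$. All networks are stationary. Excitatory networks satisfy $v_i\ge-gr$, so the linear Hawkes model $\varphi(v)=r+v$ is covered for every $g<1$, after changing $\varphi$ below $-gr$.

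A *pairwise test* sees the exact pulse times of two nodes $X,Y$ on $[0,T]$ and decides whether $W_{XY}\ne0$. It may use $\varphi,g,\kappa$ and $S$. Let $T_*(g,S)$ be the infimum of those $T$ for which some pairwise test has error probability at most $1/4$, for every network in $\mathcal W(g,S)$ and every ordered pair. Define $T_*^\pm$ in the same way for $\mathcal W^\pm$.

Let $x_n,y_n\in\{0,1\}$ indicate whether $X,Y$ have a pulse in the $n$th bin of width $\Delta t$. We use the four measures as in [1].

- TDCC $C(X,Y;m)$ is the correlation coefficient of $x_n$ and $y_{n-m}$.
- TDMI $I(X,Y;m)$ is their mutual information.
- TE $T_{Y\to X}(k,l;m)$ is the mutual information of $x_{n+1}$ and $y^-=(y_{n+1-m},\dots,y_{n+2-m-l})$, given $x^-=(x_n,\dots,x_{n-k+1})$.
- GC $G_{Y\to X}(k,l;m)$ is the log ratio of the residual variances in the linear regressions of $x_{n+1}$ on $x^-$ and on $(x^-,y^-)$.

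All estimates are for $S\to0$. They are uniform in the network, its size, the node indices and time. For a random variable, $O(S^\alpha)$ means a bound of that order in every $L^p$ with $p<\infty$. The letters $a,b,c$ range over $\{X,Y\}$.

### Mathematical relation between the law of a pair and its correlograms

Put $B=\mathbf I-W$ and define

$$
\Sigma=r\int_0^\infty e^{-Bt}WW^{\top}e^{-B^{\top}t}dt,\qquad
R(\tau)=e^{-B\tau}(\Sigma+rW),\qquad
\rho=\tfrac12\varphi''(0)B^{-1}\operatorname{diag}\Sigma .
$$

The matrix $R$ contains the usual linear-response correlograms [8], and the vector $\rho$ is the leading shift of the mean rates.

The absolute row sums of $e^{-Bt}$ are at most $e^{-(1-g)t}$, and $|(WW^\top)_{ij}|\le\kappa Sg$. Hence

$$
|\Sigma_{ij}|\le rS\,\theta(g),\qquad \theta(g)=\frac{\kappa g}{2(1-g)}, \tag{2}
$$

and $R_{ij}(\tau)=O(Se^{-(1-g)\tau})$.

**Theorem 1.** *For $W\in\mathcal W^\pm(g,S)$, the intensity $\hat\lambda_a(t)$ of node $a$, given the two trains on $[0,t)$, satisfies*

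$$
\hat\lambda_a=q_a+O(S^2),\qquad
q_a(t)=r+\rho_a+\frac1r\sum_b\int_{[0,t)}R_{ab}(t-u)\,d\tilde N_b(u)=r+O(S). \tag{3}
$$

*Suppose that two networks satisfy $\rho_a-\rho_a'=O(S^2)$ and $R_{ab}(\tau)-R'_{ab}(\tau)=O(S^2e^{-\eta\tau})$ for all $a,b$ and a fixed $\eta>0$. Then the laws of their pairs on $[0,T]$ are at total variation distance $O(S^2\sqrt T)$.*

*Proof.* Eq. 3 is derived in SI Appendix, Text 2.

Let $\bar q_a$ be $q_a$ clipped to $[r/2,2r]$, and let $\mathcal Q$ be the law of the bivariate process with intensities $\bar q_a$. We have $|\bar q_a-q_a|\le2(q_a-r)^2/r=O(S^2)$. By the entropy bound in Materials and Methods (Eq. 12), the law $\mathcal P$ of the pair satisfies

$$
\mathrm{KL}(\mathcal P\,\|\,\mathcal Q)=O(S^4T). \tag{4}
$$

Under the second network, the hypotheses and the moment inequality (Eq. 9) give $q_a-q_a'=O(S^2)$. So Eq. 4 also holds for $\mathcal P'$, with the same $\mathcal Q$. Pinsker's inequality and the triangle inequality finish the proof. ∎

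### Reconstruction by TDCC, TDMI, GC and TE below the critical gain

The critical gains are the solutions of $\theta=1$ and $\theta=1/2$:

$$
g_c=\frac2{2+\kappa},\qquad g_c^\pm=\frac1{1+\kappa}.
$$

For $\kappa=1$ they equal $2/3$ and $1/2$.

**Theorem 2.** *Let $g<g_c$, let $m=l=1$, and fix $k$. There is a $\Delta t>0$ such that, for all small $S$, each of $C^2$, $I$, $G_{Y\to X}$ and $T_{Y\to X}$ has a threshold separating the connected from the unconnected pairs throughout $\mathcal W(g,S)$. Thresholding the plug-in estimate has error probability at most $1/4$ with $T=O(S^{-2})$. The same holds in $\mathcal W^\pm(g,S)$ if $g<g_c^\pm$.*

*Proof.* In SI Appendix, Text 3, we show that for fixed $\Delta t>0$ and fixed $k,l,m\ge1$,

$$
C(X,Y;m)=\frac1{e^{r\Delta t}-1}\int_0^{\Delta t}\!\!\int_0^{\Delta t}R_{XY}(m\Delta t+t-u)\,dt\,du+O(S^2). \tag{5}
$$

We also obtain the relations of [1], with remainders uniform over the class:

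$$
\begin{aligned}
2I(X,Y;m)&=C^2(X,Y;m)+O(S^3),\\
G_{Y\to X},\ \ 2T_{Y\to X}&=\sum_{i=m}^{m+l-1}C^2(X,Y;i)+O(S^3).
\end{aligned} \tag{6}
$$

Now $R_{XY}(\tau)=\Sigma_{XY}+rW_{XY}+O(S\tau)$. In an excitatory network, $\Sigma$ has nonnegative entries. By Eq. 2, $R_{XY}(0)/(rS)$ lies in $[0,\theta(g)]$ if $W_{XY}=0$, and is at least $1$ otherwise. In a signed network, its absolute value is at most $\theta(g)$ if $W_{XY}=0$, and at least $1-\theta(g)$ otherwise.

In both cases the assumption on $g$ leaves a gap. Choose $\Delta t$ small, and then $S$ small. By Eqs. 5 and 6, each of the four measures has a gap of order $S^2$.

Each measure is a smooth nonnegative function of the joint law of $(x_{n+1},x^-,y^-)$ near the law for $W=0$, where it vanishes. Its gradient is therefore $O(S)$ within distance $O(S)$ of that law. The true law lies within this distance, by Text 3.

Given $\varepsilon>0$, SI Appendix, Text 1, shows that a time $O(\varepsilon^{-2}S^{-2})$ estimates the joint law within $\varepsilon S$ with probability at least $3/4$. The error in the measure is then $O(\varepsilon S^2)$, which is less than half the gap for small $\varepsilon$. ∎

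### Mechanism underlying the failure of pairwise inference at the critical gain

Matching the height of one correlogram peak would only defeat a threshold rule. To apply Theorem 1, we must match both auto-correlograms and the cross-correlogram at every lag. This is already possible at $g_c$.

**Theorem 3.** *Let $g\ge g_c$. For all small $S$ there are $W^0,W^1\in\mathcal W(g,S)$, each with at most $2/S$ nodes, such that*

$$
W^0_{XY}=W^0_{YX}=0,\qquad W^1_{XY}=W^1_{YX}=S,
$$

*and the laws of the pair on $[0,T]$ are at total variation distance $O(S^2\sqrt T)$. The same holds in $\mathcal W^\pm(g,S)$ if $g\ge g_c^\pm$ and $\varphi''(0)=0$.*

*Proof.* Fix $\gamma\in(0,g]$. A *pool* $P$ is a set of nodes connected all-to-all with weight $\kappa S$, without self-connections. Its size is the largest even integer with $\kappa S(|P|+2)\le\gamma$. Thus $\gamma_S:=\kappa S|P|=\gamma+O(S)$.

Each network consists of $X$, $Y$ and one or two pools. Each node $a\in\{X,Y\}$ *reads* one pool with a sign $u_a=\pm1$, meaning that it receives weight $u_a\kappa S$ from every member. All remaining connections leave $X$ or $Y$ and have weight $\pm S$. Every absolute row sum is at most $\gamma$.

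To compute the correlograms, form $W^\circ$ from $W$ by setting the columns $X,Y$ to zero and giving each pool node a self-connection $\kappa S$. The matrix $W-W^\circ$ has at most three nonzero entries per row, each $O(S)$. Hence $WW^\top-W^\circ W^{\circ\top}$ has entries $O(S^2)$. By Duhamel's formula, $e^{-B\tau}-e^{-B^\circ\tau}$ has absolute row sums $O(S\tau e^{-(1-g)\tau})$. It follows that $\Sigma=\Sigma^\circ+O(S^2)$, that $\rho=\rho^\circ+O(S^2)$, and that

$$
R(\tau)=e^{-B^\circ\tau}(\Sigma^\circ+rW)+O\big(S^2(1+\tau)e^{-(1-g)\tau}\big).
$$

The matrix $W^\circ$ has one block for each pool together with its readers. Extend $u$ by $1$ on the pool. The block is then $\kappa S\,u\mathbf 1_P^\top$, and on it

$$
\Sigma^\circ=rS\theta(\gamma_S)\,uu^\top,\qquad
e^{-B^\circ\tau}z=e^{-\tau}z+\big(e^{-(1-\gamma_S)\tau}-e^{-\tau}\big)\bar z\,u,
$$

where $\bar z$ is the average of the vector $z$ over $P$.

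Let $Sf_{ab}$ be the average weight from $b$ to the pool read by $a$. Let $\epsilon_{ab}=u_au_b$ if $a$ and $b$ read the same pool, and $\epsilon_{ab}=0$ otherwise. Up to $O(S(1+\tau)e^{-(1-g)\tau})$, we obtain

$$
\frac{R_{ab}(\tau)}{rS}=\theta(\gamma)\epsilon_{ab}\,e^{-(1-\gamma)\tau}+\frac{W_{ab}}S e^{-\tau}+u_af_{ab}\big(e^{-(1-\gamma)\tau}-e^{-\tau}\big). \tag{7}
$$

*Excitatory networks.* Take $\gamma=g_c$, so that $\theta(\gamma)=1$, and take all signs positive.

- In $W^0$, both $X$ and $Y$ read a single pool and have no outputs.
- In $W^1$, they read separate pools. Node $Y$ excites $X$ and the whole pool read by $X$. Node $X$ excites $Y$ and the whole pool read by $Y$.

For $W^0$, only the first term of Eq. 7 is present. The same is true for $W^1$ when $a=b$. For $W^1$ with $a\ne b$, the first term vanishes and the other two add up to $e^{-(1-\gamma)\tau}$. So all four entries equal $e^{-(1-\gamma)\tau}$ in both networks. In both, $\rho_a^\circ=\frac12\varphi''(0)rS\theta(\gamma_S)/(1-\gamma_S)$.

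*Signed networks.* Take $\gamma=g_c^\pm$, so that $\theta(\gamma)=1/2$. Each network has one pool.

- In $W^0$, take $u_X=u_Y=1$. Each of $X,Y$ inhibits half of the pool.
- In $W^1$, take $u_X=1$ and $u_Y=-1$. Node $X$ inhibits half of the pool, $Y$ excites half of it, and $X,Y$ excite each other.

For $W^0$, and for $W^1$ with $a=b$, we have $(\epsilon_{ab},W_{ab}/S,u_af_{ab})=(1,0,-\frac12)$. For $W^1$ with $a\ne b$, this triple is $(-1,1,\frac12)$. In every case Eq. 7 equals $e^{-\tau}/2$. Also $\rho=0$, since $\varphi''(0)=0$.

Theorem 1 now applies to both constructions. ∎

A threshold fitted to the distribution of scores does not avoid the problem. In the disjoint union of $W^0$ and $W^1$, the two pairs are independent. Any score computed from a pair's own trains therefore ranks the connected pair above the unconnected one with probability at most $\frac12+O(S^2\sqrt T)$.

For $g>g_c$, the four measures fail even with unlimited data. The excitatory $W^0$ with $\gamma=g$ has $R_{XY}(\tau)=rS\theta(g)e^{-(1-g)\tau}+O(S^2)$, where $\theta(g)>1$. An isolated connection of weight $S$ has only $rSe^{-\tau}$. By Eqs. 5 and 6, for any fixed $\Delta t,k,l,m$ and all small $S$, each measure is larger on the unconnected pair.

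### Reconstruction by a third-order measure above the critical gain

We next show that the exponent $4$ cannot be raised. Define the iterated integrals

$$
Z_a=\tilde N_a,\qquad Z_{ab}(t)=\int_0^tZ_a(u-)\,d\tilde N_b(u),\qquad Z_{abc}(t)=\int_0^tZ_{ab}(u-)\,d\tilde N_c(u).
$$

For a window of length $h\le1$, put

$$
\Theta_2=\frac2{h^2}\,\mathbb E[Z_{YX}-Z_{XY}](h),\qquad
\Theta_3=\frac6{h^3}\,\mathbb E[Z_{YYX}-2Z_{YXY}+Z_{XYY}](h).
$$

Centring the counts makes the bias of $\Theta_3$ proportional to $S^2$. The window can therefore stay fixed as $S\to0$, which is what gives the optimal order.

**Theorem 4.** *For $W\in\mathcal W^\pm(g,S)$, uniformly in $h\le1$,*

$$
\begin{aligned}
\Theta_2&=r(W_{XY}-W_{YX})+O\big(S(\sqrt h+\sqrt S)\big),\\
r\Theta_3-\Theta_2^2&=r^2\big(r\varphi''(0)-1\big)W_{XY}^2+O\big(S^2(\sqrt h+\sqrt S)\big).
\end{aligned}
$$

*Consequently, $T_*\le T_*^\pm=O(S^{-4})$ if $r\varphi''(0)\ne1$.*

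*Proof.* Let $W_{\cdot a}$ denote column $a$. For a function $F$ of the potentials, define

$$
K_aF(v)=\varphi(v_a)F(v+W_{\cdot a}),\qquad J_a=K_a-r.
$$

In SI Appendix, Text 4, we prove that

$$
\frac2{h^2}\mathbb EZ_{ab}(h)=\mathbb E J_aJ_b1+O(S\sqrt h),\qquad
\frac6{h^3}\mathbb EZ_{abc}(h)=\mathbb EJ_aJ_bJ_c1+O(S^2\sqrt h). \tag{8}
$$

The combinations in $\Theta_2$ and $\Theta_3$ are the commutators $[J_Y,J_X]$ and $[J_Y,[J_Y,J_X]]$. These do not change when $J$ is replaced by $K$.

Write $w=W_{XY}$, $w'=W_{YX}$, $\delta=\varphi(v_X+w)-\lambda_X$ and $\delta'=\varphi(v_Y+w')-\lambda_Y$. Since there are no self-connections,

$$
\begin{aligned}
[K_Y,K_X]1&=\lambda_Y\delta-\lambda_X\delta',\\
[K_Y,[K_Y,K_X]]1&=\lambda_Y^2\varphi(v_X+2w)-2\lambda_Y(\lambda_X+\delta)(\lambda_Y+\delta')+\lambda_X(\lambda_Y+\delta')^2\\
&=\lambda_Y^2\big[\varphi(v_X+2w)-2\varphi(v_X+w)+\varphi(v_X)\big]-2\lambda_Y\delta\delta'+\lambda_X\delta'^2 .
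\end{aligned}
$$

By Text 1, $v_i=O(\sqrt S)$. The two expectations are therefore

$$
r(w-w')+O(S^{3/2})\qquad\text{and}\qquad r(w-w')^2+r\big(r\varphi''(0)-1\big)w^2+O(S^{5/2}).
$$

This proves both formulas.

Finally, $W_{XY}^2$ is either $0$ or at least $S^2$. Fix $h$ small and estimate $\Theta_2,\Theta_3$ by averaging over consecutive windows. By Text 1, the standard deviations are $O(T^{-1/2})$. A large constant multiple of $S^{-4}$ thus suffices. ∎

### Relation between the gain and the minimal recording time

Theorems 1–4 combine to give the main result.

**Theorem 5.** *Under the standing assumptions, the following hold as $S\to0$.*

1. *If $g<g_c$, then $T_*(g,S)\asymp S^{-2}$.*
2. *If $g_c\le g<1/L$, then $T_*(g,S)\gtrsim S^{-4}$. If also $r\varphi''(0)\ne1$, then $T_*(g,S)\asymp S^{-4}$.*

*If $\varphi''(0)=0$, both statements hold for $T_*^\pm$ with $g_c^\pm$ in place of $g_c$.*

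*Proof.* The upper bounds are Theorems 2 and 4. A test with error at most $1/4$ under each of two laws requires their total variation distance to be at least $1/2$. Theorem 3 therefore gives the lower bound $S^{-4}$.

For the lower bound $S^{-2}$, compare a single connection of weight $S$ with two uncoupled nodes. The uncoupled nodes have intensity $r$. By Eqs. 3 and 12, the relative entropy is $O(S^2T)$, and Pinsker's inequality applies. ∎

### Reconstruction from a recording of the whole network

For networks of the size used in Theorem 3, the extra cost comes from looking at a single pair. The proof uses the Wiener–Hopf identity for Hawkes processes [11].

**Theorem 6.** *Fix $M$. If $W\in\mathcal W^\pm(g,S)$ has $d\le M/S$ nodes and all are recorded, then any given connection can be decided with error probability at most $1/4$ in time $O(S^{-2})$. This holds for every $g<1/L$.*

*Proof.* Put $U=\int_0^\infty e^{-\tau}R(\tau)\,d\tau$ and $V=r\int_0^\infty e^{-Bt}e^{-B^\top t}dt$. Then $\Sigma=WVW^\top$ and $BV+VB^\top=r\mathbf I$. These give $(2\mathbf I-W)WV=\Sigma+rW$, and hence

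$$
U=WV,\qquad 2V=r\mathbf I+U+U^\top .
$$

A unit eigenvector $z$ of $V$ with eigenvalue $\mu$ satisfies $2\mu\,z^\top Bz=r$. Since $\|B\|\le1+\kappa M$, we have $\|V^{-1}\|=O(1)$.

Fix $\varepsilon\in(0,1)$. Eq. 5 also holds for two bins of the same node, and the entries of $R$ and $dR/d\tau$ are $O(Se^{-(1-g)\tau})$. So, for small $S$, a fixed finite Riemann sum of binned covariances approximates $U_{ij}$ within $\varepsilon S$. By Text 1, its empirical version $\tilde U_{ij}$ has $L^2$ error at most $2\varepsilon S$ after a time $O_\varepsilon(S^{-2})$.

Set $H=(\tilde U+\tilde U^\top)/2$ and $\tilde V=r\mathbf I/2+H$. The entries of $E=\tilde U-W\tilde V$ have $L^2$ norm $O(\varepsilon S)$. By Markov's inequality, with probability at least $3/4$,

$$
\|\tilde V-V\|_F=O(\varepsilon),\quad |E_{XY}|=O(\varepsilon S),\quad \|E_{X\cdot}\|=O(\varepsilon S\sqrt d),\quad \|H_{\cdot Y}\|=O(S\sqrt d).
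$$

For small $\varepsilon$, this gives $\|\tilde V^{-1}\|=O(1)$ and

$$
(\tilde U\tilde V^{-1}-W)_{XY}=\frac2r\big(E_{XY}-E_{X\cdot}\tilde V^{-1}H_{\cdot Y}\big)=O(\varepsilon S).
$$

It remains to threshold $|(\tilde U\tilde V^{-1})_{XY}|$ at $S/2$. ∎

## Discussion

In this model, weak synapses alone do not justify pairwise reconstruction. The deciding quantity is the total gain. Below $g_c$, the simplest of the four measures already has the optimal order of recording time. From $g_c$ onward, the worst-case time is at least squared, whatever measure is used, although the network remains stable and all pair correlations tend to zero.

The results have several limits. First, they concern the error for a given pair in the worst network. They do not conflict with the good performance on random networks reported in [1].

Second, the lower bound uses a reciprocal pair, and it has to. In excitatory networks without reciprocal connections, $\Theta_2$ decides a connection in time $O(S^{-2})$ at every stable gain. The failure of the four measures above $g_c$ does not need the tested pair to be reciprocal.

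Third, the kernel is exponential with no delay. A delay, a rise time or a reset changes the information in a correlogram. We make no claim for such models, including the Hodgkin–Huxley model.

Finally, the signed example lets one node have outputs of both signs. The threshold under Dale's law remains open, as does the upper bound when $r\varphi''(0)=1$.

## Materials and Methods

We use four standard results.

**Stationarity** [12]. Consider a multivariate Hawkes process with $L$-Lipschitz rate functions and kernels $h_{ij}$. If the matrix $(L\int|h_{ij}|)$ has spectral radius below $1$, there is a unique stationary version with finite mean intensity. Here that radius is at most $gL$.

**Moment inequality** [13]. Let $M_j$ be compensated counting processes with intensities $\lambda_j$ and no common jumps. For predictable $H_j$ and $p\ge2$,

$$
\mathbb E\Big|\sum_j\int H_j\,dM_j\Big|^p\le A_p\,\mathbb E\Big(\sum_j\int H_j^2\lambda_j\,dt\Big)^{p/2}+A_p\,\mathbb E\sum_j\int|H_j|^p\lambda_j\,dt, \tag{9}
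$$

where $A_p$ depends only on $p$.

**Filtering equation** [14, Chapter IV]. Put $\psi=\varphi-r$, $\chi(x)=\psi(x)-x$ and $D_i=\sum_jW_{ij}\chi(v_j)$. The generator of Eq. 1 is

$$
\mathcal LF=(-Bv+D)\cdot\nabla F+\sum_j\lambda_j\big[F(v+W_{\cdot j})-F(v)-W_{\cdot j}\cdot\nabla F(v)\big]. \tag{10}
$$

Let $\pi F$ be the conditional mean of $F(v(t))$ given the two trains on $[0,t]$. Then $\hat\lambda_a=\pi\lambda_a\ge\inf\varphi$. For smooth $F$ whose value and gradient grow polynomially,

$$
d(\pi F)=\pi(\mathcal LF)\,dt+\sum_a\Gamma_a[F]\,(dN_a-\hat\lambda_a\,dt),\qquad
\Gamma_a[F]=\frac{\pi(J_aF)-(\hat\lambda_a-r)\,\pi F}{\hat\lambda_a}. \tag{11}
$$

Intensities and integrands are taken at left limits, and $\pi F=\mathbb EF$ at time $0$.

**Relative entropy** [14, Chapter VI]. Let two bivariate laws have intensities $\hat\lambda_a$ and $\bar q_a$, with $\bar q_a$ bounded above and away from zero. The likelihood-ratio formula gives

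$$
\mathrm{KL}=\mathbb E\sum_a\int_0^T\Big(\hat\lambda_a\log\frac{\hat\lambda_a}{\bar q_a}-\hat\lambda_a+\bar q_a\Big)dt\le\mathbb E\sum_a\int_0^T\frac{(\hat\lambda_a-\bar q_a)^2}{\bar q_a}\,dt, \tag{12}
$$

where expectations are taken under the first law.

## SI Appendix

### Text 1. Moments and time averages

Drive two solutions $v,v'$ of Eq. 1 by thinning the same Poisson measures. The quantity $e(t)=\max_i\mathbb E|v_i(t)-v_i'(t)|$ satisfies

$$
e(t)\le e^{-t}e(0)+gL\int_0^te^{-(t-u)}e(u)\,du.
$$

By Gronwall's inequality,

$$
e(t)\le e(0)\,e^{-(1-gL)t}. \tag{13}
$$

Now start from $v(0)=0$. The intensities grow at most linearly and the jumps are bounded, so all moments are finite on bounded time intervals. We have

$$
v_i(t)=\int_0^te^{-(t-u)}\sum_jW_{ij}\big[\psi(v_j)\,du+dM_j\big].
$$

Let $\mu_p=\sup_{u\le t}\max_i\|v_i(u)\|_p$ for $p\ge2$. Since $\sum_j|W_{ij}|^p\le(\kappa S)^{p-1}$, Eq. 9 gives

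$$
\mu_p\le gL\mu_p+O(\sqrt S)(1+\mu_p)^{1/2}.
$$

So $\mu_p=O(\sqrt S)$, uniformly in $t$. By Eq. 13 and Fatou's lemma, the stationary process also satisfies

$$
v_i=O(\sqrt S). \tag{14}
$$

In particular, the pulse count of a node in a fixed window has bounded moments.

Let $H$ be a statistic of the two trains in a fixed window, bounded by a polynomial in their pulse counts. Let $H_t$ be its translate to a window that begins a time $t$ after the first one ends. At the end of the first window, start a coupled copy from an independent stationary state. Its statistic $H_t'$ is independent of $H$ and has the law of $H_t$.

Eq. 13 gives $\mathbb P(H_t\ne H'_t)=O(e^{-(1-gL)t})$. By Hölder's inequality,

$$
|\operatorname{cov}(H,H_t)|=|\mathbb E[H(H_t-H_t')]|\le2\|H\|_4^2\,\mathbb P(H_t\ne H_t')^{1/2}.
$$

Hence the average of regularly spaced translates of $H$ over $[0,T]$ has variance $O(1/T)$.

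### Text 2. Derivation of the conditional intensity

For $\nu=1,2,3$, Eq. 10 gives $\mathcal Lv^{\otimes\nu}=-B_\nu v^{\otimes\nu}+D^{(\nu)}$, where $e^{-B_\nu t}=(e^{-Bt})^{\otimes\nu}$. The remainders are $D^{(1)}=D$ and

$$
\begin{aligned}
D^{(2)}_{ik}&=v_kD_i+v_iD_k+\sum_jW_{ij}W_{kj}\lambda_j,\\
D^{(3)}_{ikl}&=\sum_{\rm cyclic}\Big(v_kv_lD_i+v_l\sum_jW_{ij}W_{kj}\lambda_j\Big)+\sum_jW_{ij}W_{kj}W_{lj}\lambda_j .
\end{aligned}
$$

Stationarity gives $\mathbb Ev^{\otimes\nu}=B_\nu^{-1}\mathbb ED^{(\nu)}$. Eq. 11 then gives

$$
\pi v^{\otimes\nu}-\mathbb Ev^{\otimes\nu}=\int_0^te^{-B_\nu(t-u)}\Big[\big(\pi D^{(\nu)}-\mathbb ED^{(\nu)}\big)du+\sum_a\Gamma_a[v^{\otimes\nu}]\,(dN_a-\hat\lambda_a\,du)\Big]. \tag{15}
$$

The absolute row sums of $e^{-B_\nu t}$ are at most $e^{-(1-g)t}$. Together with Eq. 9, this yields the following entrywise rule.

> If $\pi D^{(\nu)}=A+O(S^\alpha)$ for a constant tensor $A$, and $\Gamma_a[v^{\otimes\nu}]=O(S^\alpha)$, then $\pi v^{\otimes\nu}=B_\nu^{-1}A+O(S^\alpha)$.

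We apply the rule three times. We use Eq. 14 and the fact that $\pi$ contracts every $L^p$ norm.

*First moments.* Both $D_i$ and $J_av_i=\psi(v_a)v_i+\lambda_aW_{ia}$ are $O(S)$. So is $(\hat\lambda_a-r)\pi v_i$. Hence

$$
\pi v_i=O(S),\qquad \pi\psi(v_i)=O(S).
$$

*Third moments.* We have $D^{(3)}_{ikl}=r\sum_{\rm cyclic}(WW^\top)_{ik}v_l+O(S^2)$. The previous step therefore gives $\pi D^{(3)}=O(S^2)$. Also $J_a(v_iv_kv_l)=O(S^2)$, and so $\Gamma_a[v^{\otimes3}]=O(S^2)$. Hence

$$
\pi(v_iv_kv_l)=O(S^2).
$$

*Second moments.* Up to $O(S^2)$, the term $v_kD_i$ is a combination of cubic monomials whose absolute coefficients have bounded sum. The two previous steps give $\pi D^{(2)}=rWW^\top+O(S^2)$. Moreover,

$$
J_a(v_iv_k)=v_av_iv_k+r(W_{ia}v_k+W_{ka}v_i)+O(S^2),
$$

so $\Gamma_a[v^{\otimes2}]=O(S^2)$. Hence

$$
\pi(v_iv_k)=\Sigma_{ik}+O(S^2).
$$

Call $F$ *regular* if it is a linear combination of smooth functions with these properties, uniformly in $W$ and $S$:

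- each function depends on a bounded number of coordinates;
- each function and each of its derivatives is polynomially bounded;
- the absolute values of the coefficients have bounded sum.

Expand a regular $F$ to third order at $0$. The remainder is $O(S^2)$, so the three estimates above give

$$
\pi F-\mathbb EF=\nabla F(0)\cdot(\pi v-\mathbb Ev)+O(S^2). \tag{16}
$$

We now return to Eq. 15 with $\nu=1$. Eq. 16 gives $\pi D-\mathbb ED=O(S^2)$, and the moment estimates give

$$
\Gamma_a[v_i]=\frac{(\Sigma+rW)_{ia}}r+O(S^2).
$$

Replacing $dN_a-\hat\lambda_a\,du$ by $d\tilde N_a$ costs another $O(S^2)$. Therefore

$$
\pi v_i-\mathbb Ev_i=\frac1r\sum_a\int_0^tR_{ia}(t-u)\,d\tilde N_a(u)+O(S^2).
$$

Finally, $\mathbb Ev=B^{-1}W\,\mathbb E\chi(v)$, so $\mathbb E\psi(v)=B^{-1}\mathbb E\chi(v)=\rho+O(S^2)$. Applying Eq. 16 to $F=\varphi(v_a)$ proves Eq. 3.

### Text 3. Derivation of the four measures

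Fix a finite window of bins. Let $\Lambda$ be the density of $\mathcal Q$ with respect to two independent Poisson processes of rate $r$. It solves

$$
d\Lambda=\Lambda(t-)\sum_a(\bar q_a/r-1)\,d\tilde N_a .
$$

Under the Poisson law, $\Lambda$ has bounded moments, $q_a-r=O(S)$, and $\bar q_a-q_a=O(S^2)$. Eq. 9 first gives $\Lambda=1+O(S)$, and then

$$
\Lambda=1+\sum_a\frac{\rho_a}r\tilde N_a+\frac1{r^2}\sum_{a,b}\iint_{u<t}R_{ab}(t-u)\,d\tilde N_b(u)\,d\tilde N_a(t)+O(S^2). \tag{17}
$$

By Eq. 4, this computes expectations of bounded functions under the true law up to $O(S^2)$.

Call a choice of node and bin a *cell*. Let $\xi_\alpha$ be the binary variable of cell $\alpha$ minus $1-e^{-r\Delta t}$. Under the Poisson law the cells are independent. For a cell of node $a$ and a bounded deterministic $f$,

$$
\mathbb E\Big[\xi_\alpha\int f\,d\tilde N_a\Big]=re^{-r\Delta t}\int_{\rm bin}f .
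$$

The explicit terms in Eq. 17 split into terms that involve at most two cells. Under the true law, a product of one or two distinct $\xi_\alpha$ therefore has mean $O(S)$, and a product of three or more has mean $O(S^2)$.

For a cell of $a$ and an earlier cell of $b$, the covariance is $e^{-2r\Delta t}\iint R_{ab}(t-u)\,dt\,du+O(S^2)$, integrated over the two bins. Each variance is $e^{-r\Delta t}(1-e^{-r\Delta t})+O(S)$. This proves Eq. 5.

Let $\zeta_\alpha$ be the standardized binary variables and $C_{\alpha\beta}$ their correlations. Products of distinct $\zeta_\alpha$ form an orthonormal basis for the product of the marginal laws. So, for any set of cells, the ratio of the joint law to that product is

$$
1+\sum_{\alpha<\beta}C_{\alpha\beta}\zeta_\alpha\zeta_\beta+O(S^2).
$$

Let $\Phi$ be either twice the relative entropy between these two laws, or minus the log determinant of the correlation matrix. In both cases Taylor expansion gives $\Phi=\sum_{\alpha<\beta}C^2_{\alpha\beta}+O(S^3)$. For two cells, this is the relation for TDMI.

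With the two choices of $\Phi$, the expression

$$
\Phi(x_{n+1},x^-,y^-)-\Phi(x^-,y^-)-\Phi(x_{n+1},x^-)+\Phi(x^-)
$$

equals $2T_{Y\to X}$ and $G_{Y\to X}$, respectively. Only the correlations between $x_{n+1}$ and $y^-$ survive. This proves Eq. 6.

### Text 4. Derivation of the ordered-pulse expansions

By Taylor's formula with integral remainder, every regular $F$ satisfies

$$
J_aF=\psi(v_a)F+SF_1,\qquad \mathcal LF=(-Bv+D)\cdot\nabla F+SF_2,
$$

with $F_1,F_2$ regular. So $J_a$ and $\mathcal L$ preserve regularity. By stationarity, $\mathbb E\mathcal LF=0$.

Call a regular $F$ *flat* if $|F(0)|+\|\nabla F(0)\|_1=O(S)$. The last display and Eq. 16 give three facts.

- If $F$ is flat, then $\mathbb EF=O(S)$ and $\pi F=\mathbb EF+O(S^2)$.
- If $F$ is flat, then so is $\mathcal LF$.
- If $F$ is regular and $F(0)=O(S)$, then $J_aF$ is flat.

Let $\omega$ be a word in $X,Y$, and put $Z_\emptyset=1$. The product rule, including the common jumps at pulses of $b$, gives

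$$
\frac d{dt}\mathbb E[Z_{\omega b}F]=\mathbb E[Z_{\omega b}\,\mathcal LF]+\mathbb E[Z_\omega\,J_bF]. \tag{18}
$$

Each $Z_\omega$ is determined by the two trains, so $\mathbb E[Z_\omega F]=\mathbb E[Z_\omega\,\pi F]$.

From now on $t\le h\le1$. All moments of $Z_a$ and $Z_{ab}$ are bounded, and $\mathbb E|Z_a|=O(h)$. Interpolation and Hölder's inequality give $\mathbb E|Z_aH|=O(h^{1-\varepsilon})$ for any $\varepsilon>0$ and any random $H=O(1)$. It follows that

$$
\mathbb E|Z_{ab}|\le\int_0^t\mathbb E\big[|Z_a|(\lambda_b+r)\big]du=O(h^{2-\varepsilon}).
$$

Interpolating again, we obtain in particular

$$
\mathbb E|Z_aH|=O(h^{1/2}),\qquad \mathbb E|Z_{ab}H|=O(h^{3/2}). \tag{19}
$$

Since $\mathbb EZ_a=O(hS)$, the first fact and Eq. 19 imply

$$
\mathbb E[Z_aF]=O(h^{1/2}S^2)\qquad\text{for flat }F. \tag{20}
$$

Next put $z_i(t)=\mathbb E[Z_{ab}(v_i-\mathbb Ev_i)]$. Eq. 18 gives

$$
z_i'=-(Bz)_i+\mathbb E[Z_{ab}(\pi D_i-\mathbb ED_i)]+\mathbb E[Z_aJ_b(v_i-\mathbb Ev_i)].
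$$

The function $J_b(v_i-\mathbb Ev_i)$ is flat, because $\mathbb Ev_i=O(S)$. So the last two terms are $O(h^{1/2}S^2)$. As $z(0)=0$, we get $z_i=O(h^{3/2}S^2)$. Eqs. 16 and 19 now imply

$$
\mathbb E[Z_{ab}F]=O(h^{3/2}S^2)\qquad\text{for regular }F\text{ with mean zero.} \tag{21}
$$

Write $A=\mathbb EJ_aJ_bJ_c1$. Since $J_c1=\psi(v_c)$ vanishes at $0$, both $J_bJ_c1$ and $\mathcal LJ_bJ_c1$ are flat. We integrate Eq. 18 three times, using Eq. 20 in the first line and Eq. 21 in the second:

$$
\begin{aligned}
\mathbb E[Z_a\,J_bJ_c1](t)&=tA+O(h^{3/2}S^2),\\
\mathbb E[Z_{ab}\,J_c1](t)&=\tfrac12t^2A+O(h^{5/2}S^2),\\
\mathbb EZ_{abc}(h)&=\tfrac16h^3A+O(h^{7/2}S^2).
\end{aligned}
$$

This is the second part of Eq. 8.

For the first part, Eq. 16 gives $\pi(\mathcal LJ_b1)=O(S)$. By Eqs. 18 and 19,

$$
\mathbb E[Z_aJ_b1](t)=t\,\mathbb EJ_aJ_b1+O(h^{3/2}S).
$$

One more integration completes the proof.
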